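# From orthogonal to Bregman projections in underrelaxed block action methods: what is lost on curved domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the convergence theorem of De Pierro and Helou Neto extends to Bregman distances, for Legendre kernels that are continuous and strictly convex on a closed domain whose interior contains a feasible point. For bounded iterates, it extends when the domain is a polyhedron. It fails for every compact domain that is not a polytope, once four variables carrying the Shannon entropy are adjoined: each vanishing, nonsummable sequence of relaxation parameters has a problem on which the objective values do not converge to the optimum. Under a Slater condition the failure persists for the parameters $(k+1)^{-r}$, $0<r<1/2$. The exponent $1/2$ is sharp if the compact domain is strictly convex and its kernel strongly convex. The counterexamples include the von Neumann entropy.

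*Keywords:* Bregman projections; underrelaxation; constrained optimization; von Neumann entropy

## 1. Introduction

This article concerns the problem

$$\text{minimize } f(x):=\sum_{l=1}^m f_l(x),\qquad \text{s.t. } x\in C:=\Omega\cap C_1\cap\dots\cap C_n. \tag{1}$$

The $f_l$ are convex and differentiable on $\mathbb R^p$, the $C_i$ are closed and convex, and $\Omega$ is the domain of the kernel that defines the distance. The optimal value is $f^*$ and the solution set, assumed nonempty, is $X^*$.

De Pierro and Helou Neto (2009) treat $\Omega=\mathbb R^p$ by making, in each iteration, one gradient step with parameter $\lambda_k$ for each $f_l$ and one orthogonal projection for each $C_i$. They require

$$\lambda_k>0,\qquad \lambda_k\to0,\qquad \sum_k\lambda_k=\infty. \tag{2}$$

When the iterates and $X^*$ are bounded, their Theorem 1 gives, with no constraint qualification,

$$d_{X^*}(x_k)\to0,\qquad f(x_k)\to f^*, \tag{3}$$

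where $d_Y$ is the Euclidean distance to $Y$. They leave the extension to Bregman distances open.

The answer depends on the shape of $\Omega$. For the kernels defined in Section 2, bounded iterates, and problems with a feasible point interior to $\Omega$, we prove the following.

* If $\Omega$ is a polyhedron, (2) still implies (3).
* Let $\Omega=K\times\mathbb R_+^4$, with any kernel on a compact set $K$ that is not a polytope, and the Shannon entropy on $\mathbb R_+^4$. Then **no sequence satisfying (2) guarantees (3)**. A linear objective and two sets, one depending on the sequence, suffice.
* On this domain, a Slater condition does not restore (3) for $\lambda_k=(k+1)^{-r}$ with $0<r<1/2$. It does for $1/2<r\le1$, if $K$ is strictly convex and its kernel strongly convex.

Section 2 reviews Bregman projections and earlier work. Section 3 states the method and its basic inequality. Section 4 contains the convergence results. Section 5 contains the counterexamples, starting with a small semidefinite program, and Section 6 lists open questions.

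## 2. Convex feasibility and Bregman projections

Let $\Omega$ be closed and convex, with nonempty interior $S$. We call $h$ a *kernel* on $\Omega$ if it is continuous and strictly convex on $\Omega$, it is differentiable on $S$, $\|\nabla h(x)\|\to\infty$ as $x$ approaches a boundary point, and $\nabla h(S)=\mathbb R^p$. Examples are the Shannon entropy $e(w)=w\log w-w$ on $\mathbb R_+$, the function $-\sqrt{1-\|x\|^2}$ on the unit ball, and the von Neumann entropy $\operatorname{tr}(X\log X-X)$ on positive semidefinite matrices (Tsuda et al., 2005).

For $y\in\Omega$ and $x\in S$, put $D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$ (Bregman, 1967). Expansion gives the three-point identity

$$D(y,x')=D(y,x)-D(x',x)+\langle\nabla h(x)-\nabla h(x'),y-x'\rangle. \tag{4}$$

We always assume $C\cap S\ne\emptyset$. Then $D(\cdot,x)$ has a unique minimizer $P_i(x)$ on $C_i\cap\Omega$. It lies in $S$ and satisfies (Bauschke and Borwein, 1997)

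$$D(y,P_i(x))\le D(y,x)-D(P_i(x),x),\qquad y\in C_i\cap\Omega. \tag{5}$$

By the *Slater condition* we mean the stronger requirement

$$S\cap\operatorname{ri}C_1\cap\dots\cap\operatorname{ri}C_n\neq\emptyset. \tag{6}$$

It implies that $d_C$ is at most a constant times $\max_i d_{C_i}$ on each bounded subset of $\Omega$ (Bauschke et al., 1999).

### 2.1. Nearby points at a large distance

The classical theory (Censor and Lent, 1981) postulates that

$$x_j\in S,\quad x_j\to y\quad\Longrightarrow\quad D(y,x_j)\to0. \tag{7}$$

This holds when $y\in S$. It holds for all $y$ when $\Omega$ is a polyhedron, because eventually $2x_j-y\in\Omega$, and then $D(y,x_j)\le h(y)+h(2x_j-y)-2h(x_j)$. Pauwels (2023) proved that, for compact $\Omega$, (7) holds only for polytopes. His argument uses an accumulation point of extreme points, and our construction starts from the same geometry.

### 2.2. Earlier results for optimization

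The closest positive result that we know is due to Chizat (2024). For the Shannon entropy, a linear cost and the two marginal constraints of optimal transport, he shows that a nonincreasing sequence of parameters solves the problem exactly when it vanishes and is not summable.

On the negative side, Cominetti et al. (2018) for underrelaxed orthogonal projections, and Bolte and Pauwels (2022) for mirror descent, construct sequences with several cluster points. All those cluster points are optimal, so (3) survives. Failure of (7) does not by itself contradict (3) either, since the Bregman proximal method converges in value without it. In our examples the objective values themselves fail to converge to $f^*$.

## 3. Constrained optimization: underrelaxation with Bregman steps

Starting from $x_0\in S$, the method is

$$
\begin{aligned}
x_{k,0}&:=x_k,\\
\nabla h(x_{k,l})&:=\nabla h(x_{k,l-1})-\lambda_k\nabla f_l(x_{k,l-1}),\qquad l=1,\dots,m,\\
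x_{k+1}&:=P_n\cdots P_1(x_{k,m}),
\end{aligned} \tag{8}
$$

with parameters satisfying (2). The choice $h=\frac12\|\cdot\|^2$ gives the original algorithm. We write

$$t_k=\sum_{i<k}\lambda_i,\qquad q_{k,0}=x_{k,m},\qquad q_{k,i}=P_i(q_{k,i-1}),\qquad E_k=\sum_{i=1}^nD(q_{k,i},q_{k,i-1}).$$

**Lemma 1.** *For bounded $Y\subset S$ and $\delta>0$, there is $c>0$ such that $D(y,x)\ge c\|y-x\|$ whenever $x\in Y$, $y\in\Omega$ and $\|y-x\|\ge\delta$.*

**Proof:** We have $D(y,x)\ge h(y)+h(x)-2h(\frac{x+y}2)$. The right side has a positive minimum over the pairs in $\overline Y\times\Omega$ at distance $\delta$. Larger distances are covered because $D(\cdot,x)$ is convex and vanishes at $x$. ∎

**Lemma 2.** *Let $\{x_k\}$ be bounded. Then $\delta_k:=\max_l\|x_{k,l}-x_k\|\to0$, and there is a constant $G$ such that, for all $y\in C$,*

$$D(y,x_{k+1})\le D(y,x_k)-\lambda_k[f(x_k)-f(y)]+G\lambda_k\delta_k-E_k. \tag{9}$$

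*If $E_k\to0$ along a subsequence, the cluster points of that subsequence lie in $C$.*

**Proof:** From (8),

$$D(x_{k,l},x_{k,l-1})+D(x_{k,l-1},x_{k,l})\le\lambda_k\|\nabla f_l(x_{k,l-1})\|\,\|x_{k,l}-x_{k,l-1}\|. \tag{10}$$

Lemma 1 and induction on $l$ give $\delta_k\to0$. By (4) and convexity, the $l$th gradient step increases $D(y,\cdot)$ by at most $\lambda_k[f_l(y)-f_l(x_k)+O(\delta_k)]$. Summing and using (5) proves (9). If $E_k\to0$ along a subsequence, Lemma 1 and induction on $i$ give $q_{k,i}-x_k\to0$ along it. Since $q_{k,i}\in C_i$, the last claim follows. ∎

## 4. Convergence analysis

On a polyhedron, the two-case argument of De Pierro and Helou Neto can be adapted.

**Theorem 1.** *If $\Omega$ is a polyhedron, (2) holds and the sequence (8) is bounded, then (3) holds.*

**Proof:** Let $V(x)=\inf_{y\in X^*}D(y,x)$ and fix $\delta>0$. By Lemma 2 and compactness, there is $\eta>0$ such that, for large $k$, the inequality $d_{X^*}(x_k)\ge\delta$ implies $f(x_k)\ge f^*+\eta$ or $E_k\ge\eta$. For large $k$, (9) leaves two possibilities.

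1. If $d_{X^*}(x_k)\ge\delta$, then $V(x_{k+1})\le V(x_k)-\eta\lambda_k/2$.
2. If $d_{X^*}(x_k)<\delta$, then $V(x_{k+1})\le\nu(\delta)+o(1)$, where $\nu(\delta)=\sup\{V(x_j):d_{X^*}(x_j)<\delta\}$.

By (2), the second occurs infinitely often, so $\limsup V(x_k)\le\nu(\delta)$. Compactness and (7) give $\nu(\delta)\to0$ as $\delta\to0$. Hence $V(x_k)\to0$, and Lemma 1 yields (3). ∎

The next result permits one curved factor. A set is *strictly convex* if its boundary contains no segment.

**Theorem 2.** *Let $h(\xi,\zeta)=h_1(\xi)+h_2(\zeta)$, where $h_1$ is a kernel on a compact strictly convex set $K$ and $h_2$ is a kernel on a polyhedron. Suppose that $h$ is strongly convex on bounded sets, (2) and (6) hold, and $\sum\lambda_k^2<\infty$. If the sequence (8) is bounded, then (3) holds.*

**Proof:** We first absorb the infeasibility as in the Euclidean analysis of Nedić (2011). Strong convexity and (10) give $\delta_k=O(\lambda_k)$. If every projection in iteration $k$ moves the point by at most $1$, strong convexity gives $d_{C_i}(x_{k,m})=O(\sqrt{E_k})$. Otherwise, Lemma 1 applied to the first longer move bounds $E_k$ below, and the same estimate holds. By (6),

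$$f^*-f(x_k)\le O(d_C(x_k))=O(\sqrt{E_k}+\lambda_k).$$

Thus (9) gives, for $y\in X^*$,

$$D(y,x_{k+1})\le D(y,x_k)-\lambda_k|f(x_k)-f^*|-E_k/2+O(\lambda_k^2).$$

So $D(y,x_k)$ converges, $\sum\lambda_k|f(x_k)-f^*|<\infty$, and all cluster points are feasible.

Suppose that $x_{k_j}\to y'=(\xi',\zeta')\notin X^*$. Put $\tau_j=(\sum_{k\ge k_j}\lambda_k|f(x_k)-f^*|)^{1/2}$, which is positive and tends to zero. Let $l_j\ge k_j$ be the first index with $|f(x_{l_j})-f^*|\le\tau_j$. It exists by (2), and $t_{l_j}-t_{k_j}\le\tau_j$. Passing to a subsequence, $x_{l_j}\to y=(\xi,\zeta)\in X^*$. By (9),

$$D(y',x_{l_j})\le D(y',x_{k_j})+o(1). \tag{11}$$

If $\xi'$ is interior to $K$, the right side tends to zero by (7). Then $y=y'$, a contradiction.

Let $\xi'$ be a boundary point. Write $x_k=(\xi_k,\zeta_k)$, and let $D_1,D_2$ be the distances of $h_1,h_2$. If $\xi\neq\xi'$, then for large $j$ the midpoints $z_j=(\xi+\xi_{k_j})/2$ are centers of balls in $K$ of a fixed radius $r_0$. Nonnegativity of $D_1(\cdot,\xi_{k_j})$ on these balls gives

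$$\tfrac12D_1(\xi,\xi_{k_j})\ge D_1(z_j,\xi_{k_j})\ge r_0\|\nabla h_1(\xi_{k_j})\|-2\max_K|h_1|\to\infty.$$

This is impossible because $D(y,x_k)$ converges. Hence $\xi=\xi'$. Subtracting $D(y,x_{l_j})=D(y,x_{k_j})+o(1)$ from (11) now leaves

$$D_2(\zeta',\zeta_{l_j})+D_2(\zeta,\zeta_{k_j})\le D_2(\zeta',\zeta_{k_j})+D_2(\zeta,\zeta_{l_j})+o(1).$$

The right side tends to zero by (7). So $\zeta=\zeta'$, and again $y=y'$. ∎

## 5. Divergence analysis

### 5.1. A semidefinite program

Let $X$ be a real symmetric $2\times2$ matrix and $s$ a scalar. With the kernel $\operatorname{tr}(X\log X-X)+e(s)$, minimize $f=-X_{11}-2X_{12}$ subject to

$$C_1=\{s\le1\},\qquad C_2=\{2X_{12}\le s-1\},\qquad C_3=\{\operatorname{tr}X\le1\}.$$

The unique solution is $X=\operatorname{diag}(1,0)$, $s=1$, and $f^*=-1$. The point $X_{11}=X_{22}=0.4$, $X_{12}=-0.1$, $s=0.9$ verifies (6).

**Proposition 1.** *There is a nonincreasing sequence satisfying (2) for which the iterates started at $(I/2,1)$ are bounded and $\limsup f(x_k)\ge0$.*

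**Proof:** Induction gives

$$\log X_k=\begin{pmatrix}a_k&b_k\\ b_k&a_k-t_k\end{pmatrix},\qquad b_k\ge0,\qquad s_k\ge1.$$

Indeed, the gradient step adds $\lambda_k$ to $a$ and $b$, and $P_1$ resets $s$ to $1$. Then $P_2$ subtracts some $\mu_k\ge0$ from $b$, producing $(X',e^{\mu_k})$ with $2X'_{12}=e^{\mu_k}-1$. Finally, $P_3$ lowers $a$ if the trace exceeds $1$. The sign of $b$ is preserved because

$$X_{12}=b\,\frac{e^{\nu_+}-e^{\nu_-}}{\nu_+-\nu_-},\qquad \nu_\pm=a-\frac t2\pm\sqrt{\frac{t^2}4+b^2}.$$

At each iterate $\nu_+\le0$, so $\|X'\|\le e^{2\lambda_k}$ in the operator norm. The iterates are therefore bounded.

*If $\lambda_k$ is eventually a positive constant, then $\liminf a_k=-\infty$.* Otherwise $b_k^2=(\nu_+-a_k)(\nu_+-a_k+t_k)=O(t_k)$. Since $\nu_+-\nu_-\ge t$, this gives $X'_{12}\to0$ and $\mu_k\to0$. But then $b_k/t_k\to1$, a contradiction.

*If $\lambda_k=0$ for $k\ge j$, then eventually $\operatorname{tr}X_k<3e^{a_j}$.* In this case $a_k$ and $b_k$ are nonincreasing and $\mu_k\to0$. Whenever $P_3$ changes $a$, the new trace is $1$, so $a\ge-\log2-b_j$. Thus $a_k$ converges, $X'_{12}\to0$ forces $b_k\to0$, and the claim follows.

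We now alternate long constant stretches with sharp reductions, as Cominetti et al. (2018) do. In stage $i$, keep the current parameter until $t$ has grown by at least $1$ and an index $j$ with $a_j<-i$ is reached. By the second claim and continuity, a sufficiently small new positive parameter gives $\operatorname{tr}X_k<3e^{-i}$ at some $k>j$. Take it at most half the old one, and begin the next stage at $k$. Then (2) holds and $X_k\to0$ along a subsequence. ∎

### 5.2. Prescribed parameters and arbitrary kernels

From now on the parameters are given in advance. Let $h_1$ be a kernel on a compact set $K$ that is not a polytope. Fix $z\in\operatorname{int}K$ and $W>1$. On $\Omega=K\times\mathbb R_+^4$, with points $x=(\xi,w,s,u,v)$, take $m=1$, $n=2$ and

$$
\begin{gathered}
h(x)=h_1(\xi)+e(w)+e(s)+e(u)+e(v),\qquad f(x)=w+v,\\
C_2=\{s=u\le1,\ v\le1\},\qquad x_0=(z,1,1,1,1).
\end{gathered} \tag{12}
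$$

A *cut* is a function

$$\ell(x)=\eta\,(F(\xi)+\rho u-w)-\sigma v,$$

with *weight* $\eta\in(0,1]$, $F$ affine, $\rho\in[0,1]$ and $\sigma\in\{0,1\}$. Let $\Omega_0=\{x\in\Omega:w\le W,\ u\le1\}$. A family $\mathcal G$ of cuts defines

$$C_1=\{x\in\Omega_0:\ell(x)\le s-u\text{ for all }\ell\in\mathcal G\},\qquad g=\max\{0,\sup_{\ell\in\mathcal G}\ell\}.$$

The cuts act as soft constraints: $P_1$ can satisfy them by separating $s$ from $u$, and $P_2$ undoes the separation. They become stiffer as $u$ decreases. One cut will drive $\xi$ so close to the boundary that it can hardly move. Another will then stiffen and force $w$ upward.

**Lemma 3.** *Among families for which $g$ is bounded and continuous on $\Omega_0$, each $x_k$ depends continuously on $g$ in the uniform norm.*

**Proof:** Increasing $s$, or decreasing $u$ within $\Omega$, preserves membership in $C_1$. Since $h$ is separable, $P_1$ neither decreases $s$ nor increases $u$. Its input has $s=u$, so its output is also the projection onto $C_1(g)=\{x\in\Omega_0:g(x)\le s-u\}$.

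Let $g_j\to g$ uniformly and $y_j\to y$ in $S$, with corresponding projections $p_j$ and $p$. Adding $\|g_j-g\|_\infty$ to the coordinate $s$ of $p$ gives a point of $C_1(g_j)$. Hence $\limsup D(p_j,y_j)\le D(p,y)$. The $p_j$ are bounded by Lemma 1, and each cluster point minimizes $D(\cdot,y)$ on $C_1(g)$. So $p_j\to p$. The gradient step and $P_2$ are continuous, and induction finishes the proof. ∎

For a finite family, write $x_k=(\xi_k,w_k,u_k,u_k,v_k)$, and let $(\xi_{k+1},w_{k+1},s'_k,u'_k,v'_k)$ be the output of $P_1$. There are multipliers $\mu_{k,i}\ge0$ for the cuts, with sum $\mu_k$, and $\chi_k\ge0$ for $w\le W$, such that

$$
\begin{aligned}
\nabla h_1(\xi_{k+1})&=\nabla h_1(\xi_k)-\textstyle\sum_i\mu_{k,i}\eta_i\nabla F_i,\\
\log w_{k+1}&=\log w_k-\lambda_k+\alpha_k-\chi_k,\qquad \alpha_k:=\textstyle\sum_i\mu_{k,i}\eta_i,\\
s'_k&=u_ke^{\mu_k},\qquad u'_k=u_k\exp\big(-\mu_k-\textstyle\sum_i\mu_{k,i}\eta_i\rho_i\big),\\
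\log v'_k&=\log v_k-\lambda_k+\textstyle\sum_i\mu_{k,i}\sigma_i.
\end{aligned} \tag{13}
$$

The constraint $u\le1$ holds automatically. The projection $P_2$ gives $v_{k+1}=\min\{v'_k,1\}$ and

$$u_{k+1}=\sqrt{s'_ku'_k}=u_k\exp\big(-\tfrac12\textstyle\sum_i\mu_{k,i}\eta_i\rho_i\big). \tag{14}$$

The gap $\gamma_k=s'_k-u'_k$ satisfies

$$u_k(e^{\mu_k}-1)\le\gamma_k\le u_k(e^{3\mu_k}-1). \tag{15}$$

We call $\mu_{k,i}\eta_i$ the *force* of cut $i$ at step $k$, and call the cut *active* if its force is positive. At the output of $P_1$, every cut is at most $\gamma_k$, with equality for active cuts. In particular, an active cut satisfies

$$F_i(\xi_{k+1})+\rho_i\ge w_{k+1}. \tag{16}$$

#### 5.2.1. Adding new cuts

Every extreme point of $K$ is a limit of exposed points (Straszewicz's theorem; Rockafellar, 1970, Theorem 18.6). Since $K$ is not a polytope, its exposed points therefore have an accumulation point $\bar\xi$. Call a finite family *admissible* if all its cuts satisfy $F+\rho<1$ at $\bar\xi$ and at $z$.

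Fix an admissible family, whose cuts we call *old*, a number $M\in(1,W)$ and an index $k_*$. There are $\omega_0\in(0,1)$ and a relatively open neighborhood $U$ of $\bar\xi$ in $K$ on which all old cuts satisfy $F+\rho\le\omega_0$.

Choose an exposed point $\hat\xi\in U\setminus\{\bar\xi\}$, and an affine function $\pi$ that vanishes at $\hat\xi$ and is positive elsewhere on $K$. Scale it so that $\pi(\bar\xi),\pi(z)\ge2$. Choose $\pi_0\in(0,1/3]$ with $\{\xi\in K:\pi(\xi)\le\pi_0\}\subset U$.

For $\omega\in(\omega_0,1)$, put $\omega_1=(\omega_0+\omega)/2$. We add the following cuts, the last only in Proposition 3:

$$
\begin{aligned}
\text{the pump:}&\quad \eta_1\,(\omega+\varepsilon\pi(\xi)+\rho_1u-w),\\
\text{the lever:}&\quad \eta\,(3M(1-\pi(\xi))+\rho u-w)-\sigma v,\\
\text{the floor:}&\quad \eta_2\,(\omega'-w),\qquad \omega':=\omega+\varepsilon\max_K\pi .
\end{aligned}
$$

The numbers $\omega,\eta_1,\eta_2$ are fixed first. The *free parameters* are $\varepsilon\in(0,1]$, $\rho_1$, $\rho$, $\sigma$ and $\eta$. We always take $\eta$ smaller than all other weights and smaller than $\eta_1(\omega-\omega_1)/(4M)$. Constants, including those in $O(\cdot)$, do not depend on $k$ or on the free parameters.

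Let $A_k,\Pi_k,B_k,\Phi_k$ be the total forces of the old cuts, the pump, the lever and the floor over steps $0,\dots,k-1$. Then

$$\eta\mu_k\le\alpha_k\le\mu_k,\qquad B_{k+1}-B_k\le\eta\mu_k,\qquad \gamma_k\le4M\eta\ \text{ if the lever is active}. \tag{17}$$

The cuts are uniformly bounded above, so (14) and (15) give $\mu_k=O(1/u_k)$ and $u_{k+1}\ge u_ke^{-\mu_k/2}$. Hence the multipliers in any fixed number of initial steps are bounded independently of the free parameters.

**Lemma 4.** *There is $k_0\ge k_*$, independent of the free parameters, such that $w_k\ge\omega_1$ for $k\ge k_0$. If*

$$w_k\le M\quad\text{for all }k\ge k_0, \tag{18}$$

*then:*

1. *$\big|\sum_{i=j}^{k-1}(\alpha_i-\lambda_i)\big|\le\log(M/\omega_1)$ for $k_0\le j\le k$, and $A_k+\Pi_k+B_k+\Phi_k=t_k+O(1)$.*
2. *$A_k\le c_1(1+B_k)$ for a constant $c_1$, and $\varepsilon\Pi_k\,\pi(\xi_k)=O(1+B_k)$.*
3. *If $k\ge k_0$ and $\pi(\xi_{k+1})\le\pi_0$, then no old cut is active at step $k$, and $\gamma_k\ge\eta M-\sigma v'_k$.*

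**Proof:** If $w_{k+1}<\omega_1$, the pump gives $\gamma_k\ge\eta_1(\omega-\omega_1)$. Then the lever is inactive, $\chi_k=0$, and (15) bounds $\mu_k$ below. So $\alpha_k\ge c$ for a constant $c>0$. In all cases,

$$\log w_{k+1}\ge\min\{\log\omega_1,\ \log w_k+c-\lambda_k\}.$$

Since $\lambda_k\to0$, this provides $k_0$.

Under (18), $\chi_k=0$ for $k\ge k_0$. Assertion 1 follows by summing the second line of (13).

By (4) and (13),

$$D_1(\hat\xi,\xi_{k+1})\le D_1(\hat\xi,\xi_k)+\sum_i\mu_{k,i}\eta_i\,[F_i(\hat\xi)-F_i(\xi_{k+1})],$$

where $D_1$ is the distance of $h_1$. For $k\ge k_0$, (16) shows that the bracket is at most $\omega_0-\omega_1<0$ for an active old cut. It is nonpositive for the pump and the floor, and bounded for the lever. Since $D_1(\hat\xi,\xi_{k_0})=O(1)$, summation gives $A_k\le c_1(1+B_k)$. Consequently,

$$\nabla h_1(\xi_k)=-\varepsilon\Pi_k\nabla\pi+O(1+B_k).$$

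Inserting this into $D_1(\hat\xi,\xi_k)\ge0$ completes assertion 2.

In assertion 3 we have $\xi_{k+1}\in U$, so the old cuts violate (16). The value of the lever is at least $\eta(2M-M)-\sigma v'_k$. ∎

#### 5.2.2. Forcing one large value

**Proposition 2.** *Assume (2). Given $\delta>0$, $M\in(1,W)$ and $k_*$, every admissible family has an admissible extension that changes $g$ by at most $\delta$ on $\Omega_0$ and gives $w_k>M$ for some $k\ge k_*$.*

**Proof:** Fix $\omega$, a weight $\eta_1\le\delta$, and $\varepsilon$ with $\omega'<1$. Add the pump and the lever, with $\sigma=0$ and $\rho_1=\rho$. For small $\eta$ and $\rho$, the family is admissible and both new cuts are at most $\delta$. We choose $\eta,\rho$ so that (18) is impossible.

Under (18), Lemma 4 provides constants $\kappa\in(0,1)$ and $k_1\ge k_0$ such that

$$k\ge k_1,\quad B_k\le\kappa t_k\quad\Longrightarrow\quad\pi(\xi_k)\le\pi_0. \tag{19}$$

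Together with (14), it also provides a constant $c_2\ge1$ such that

$$A_k\le2c_1\quad\Longrightarrow\quad c_2^{-1}e^{\rho t_i/2}\le1/u_i\le c_2e^{\rho t_i/2}\quad(i\le k). \tag{20}$$

Put $\theta=\kappa/(96c_2^2)$ and fix $R>0$ with $e^R-1\ge4Re^{R(1-\theta)}$.

Because $t_k/k\to0$, there are arbitrarily large $N$ such that $t_k\ge(k/N)t_N$ for all $k\le N$. For such an $N$, define

$$\rho=\frac{2R}{t_N},\qquad Z_k=\sum_{i<k}e^{Rt_i/t_N},\qquad \eta^2=\frac{\kappa t_N}{4Mc_2Z_N}.$$

Both $\rho$ and $\eta$ tend to zero as $N$ grows. The summands of $Z_k$ increase, so

$$Z_k/Z_N\le k/N\le t_k/t_N\qquad(k\le N).$$

For large $N$ we have $B_{k_1}\le1$, hence $A_{k_1}\le2c_1$. Suppose that $k_1\le k<N$ and $A_k\le2c_1$. By (15) and (17), the force of the lever at step $i$ is at most $4M\eta^2/u_i$. Thus (20) gives

$$B_{k+1}\le4Mc_2\eta^2Z_{k+1}\le\kappa t_{k+1}.$$

By (19) and Lemma 4, $A_{k+1}=A_k$ and $\gamma_k\ge\eta M$. By induction, these conclusions hold throughout $k_1\le k<N$.

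In this range $1/u_k\le c_2e^R$, so $\eta M/u_k\le1$ for large $N$. From (15) and (17),

$$\alpha_k\ge\frac\eta3\log\Big(1+\frac{\eta M}{u_k}\Big)\ge\frac{M\eta^2}{6c_2}\,e^{Rt_k/t_N}.$$

Let $j$ be the first index with $t_j\ge(1-\theta)t_N$. For large $N$, we have $j\ge k_1$ and

$$Z_N\ge\sum_{i<N}e^{Ri/N}\ge\frac{N(e^R-1)}{2R}\ge2Ne^{R(1-\theta)}\ge2Z_j.$$

Therefore

$$\sum_{k=j}^{N-1}(\alpha_k-\lambda_k)\ge\frac{M\eta^2Z_N}{12c_2}-\theta t_N=\theta t_N.$$

For large $N$, this contradicts assertion 1 of Lemma 4. ∎

To obtain (6), all cuts must have a common margin at one point. Call an admissible family *regular* if:

* each cut has $\sigma=1$ or weight greater than $1/2$;
* it contains a cut $\eta_0(\omega_0-w)$, with $\eta_0>1/2$ and $\omega_0\in(0,1)$, such that all its cuts satisfy $F+\rho\le\omega_0$ near $\bar\xi$ in $K$.

For a regular family we use this $\omega_0$ in Section 5.2.1.

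**Proposition 3.** *Assume (2) and*

$$\{\lambda_k\}\text{ is nonincreasing},\qquad \limsup_{k\to\infty}\frac{k\lambda_k^2}{\log k}=\infty. \tag{21}$$

*If the family in Proposition 2 is regular, its extension can be chosen regular.*

**Proof:** Fix $\omega\in(\omega_0,1)$ with $\omega-\omega_0<\delta/2$, and weights $1/2<\eta_2<\eta_1<\eta_0$. Add all three cuts, with

$$\rho_1=0,\qquad\rho=\sigma=1,\qquad\eta=\varepsilon=\theta\lambda_N.$$

The constant $\theta>0$ is fixed below. Then $N$ is taken large along a sequence on which $N\lambda_N^2/L\to\infty$, where $L=\log N$.

For large $N$, the new family is regular, with the floor as its distinguished cut. The pump and the floor exceed the old $g$ by at most $\omega'-\omega_0\le\delta$, and the lever is at most $\delta$. Suppose that (18) holds.

*First part: the steps before $N$.* Let $k_0\le k<N$ and $B_k\le1$. Then $A_k\le2c_1$, so (14) bounds $u_k$ below by a positive constant. If the lever is active, $\gamma_k=O(\varepsilon)$ by (17). The same holds if the floor is active, because then

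$$\gamma_k=\eta_2(\omega'-w_{k+1})\ge\eta_1(\omega-w_{k+1}),$$

with $\eta_1>\eta_2$ and $\omega'-\omega=O(\varepsilon)$. In either case, (15) gives $\mu_k=O(\varepsilon)$, and the pump gives $w_{k+1}\ge\omega'-O(\varepsilon)$. Fix $\theta$ so small that every such step satisfies

$$\mu_k\le\lambda_k/4,\qquad\log(w_{k+1}/\omega')\ge-\lambda_k/4. \tag{22}$$

Let $\varphi_k=\max\{0,\log(w_k/\omega')\}$. If the lever is active, (13) and (22) give $\varphi_{k+1}\le\varphi_k-\lambda_k/2$. Otherwise $\varphi_{k+1}\le\varphi_k+A_{k+1}-A_k$, since the pump and the floor are inactive when $w_{k+1}>\omega'$.

So the sum of the $\lambda_i$ over the steps $k_0\le i<k$ with an active lever is at most $2(\varphi_{k_0}+A_k)=O(1)$. By (17) and (22), $B_{k+1}=O(\varepsilon)\le1$ for large $N$. As $B_{k_0}=O(\varepsilon)$, induction gives $B_N\le1$. Also $\Phi_N\le t_N/4+O(1)$ by (22). Hence $\Pi_N\ge t_N/2$ for large $N$.

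*Second part: the steps from $N$ on.* Since $t_N\ge N\lambda_N$, we have

$$\varepsilon t_N/L\to\infty,\qquad\text{and, for large }N,\qquad t_N\ge\sqrt N,\quad\varepsilon\ge\theta/\sqrt N.$$

Let $k\ge N$ and $B_k\le4L$. Lemma 4 and (14) give $\log(1/u_k)=O(L)$. By (15) and (17),

$$B_{k+1}-B_k=O(\varepsilon L)\le L. \tag{23}$$

Lemma 4 now gives $\pi(\xi_{k+1})=O(L/(\varepsilon t_N))\le\pi_0$. Summing the last line of (13),

$$\log v'_k\le-t_N+O(A_{k+1})+B_{k+1}/\varepsilon\le-t_N/2.$$

Thus $v'_k\le\varepsilon/2$ and, by Lemma 4, $\gamma_k\ge\varepsilon/2$. Since $u_k\le e^{-B_k/2}$, (15) yields

$$e^{3\mu_k}\ge1+\tfrac\varepsilon2\,e^{B_k/2}. \tag{24}$$

If $B_k\le4L$ for all $k$, then $\alpha_k\ge\varepsilon\mu_k$ stays bounded away from zero. As $\lambda_k\to0$, this contradicts assertion 1 of Lemma 4.

Otherwise, let $j$ and $k$ be the first indices with $B_j>2L$ and $B_k>4L$. Then $j>N$, and $B_j\le3L$ by (23). For $j\le i<k$, (24) gives $e^{3\mu_i}\ge\theta\sqrt N/2$. For large $N$, this implies $\mu_i\ge2/\theta$ and so $\alpha_i\ge2\lambda_N\ge2\lambda_i$. Hence

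$$\sum_{i=j}^{k-1}(\alpha_i-\lambda_i)\ge\tfrac12(B_k-B_j)\ge L/2,$$

which contradicts the same assertion. ∎

#### 5.2.3. Forcing infinitely many

We can now prove the main result. It repeats the construction with perturbations too small to spoil earlier stages, in the manner of a resisting oracle (Nemirovsky and Yudin, 1983).

**Theorem 3.** *Let $h_1$ be any kernel on a compact convex set $K$ that is not a polytope, and take the data (12). For every $W>1$ and every sequence satisfying (2), there is a closed convex set $C_1$ such that $C$ is compact, $x_0\in C\cap S$, the sequence (8) is bounded, and*

$$f^*\le1<W\le\limsup_{k\to\infty}f(x_k).$$

*In particular, both assertions in (3) fail. If (21) also holds, $C_1$ can be chosen so that the Slater condition (6) is satisfied.*

**Proof:** Start with the regular family $\mathcal G_0=\{\frac12-w\}$ and $\delta_0=1$. Take $M_j\in(1,W)$ with $M_j\to W$. Apply Proposition 2, or Proposition 3 if (21) holds, to $\mathcal G_{j-1}$ with $\delta=\delta_{j-1}$, $M=M_j$ and $k_*=j$. This gives a family $\mathcal G_j$, its function $g_j$, and an index $k_j\ge j$ with $w_{k_j}>M_j$. By Lemma 3, choose $\delta_j\in(0,\delta_{j-1}/2]$ so that this inequality survives any change of $g_j$ by at most $2\delta_j$.

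Define $C_1$ by the union of the families. Its function $g$ is the uniform limit of the $g_j$, and $\|g-g_j\|_\infty\le2\delta_j$. So $f(x_{k_j})\ge w_{k_j}>M_j$ for every $j$.

The set $C$ and the iterates lie in $K\times[0,W]\times[0,1]^3$. Admissibility shows that $x_0$ and $(z,1,1,1,0)$ are feasible, so $f^*\le1$.

If the families are regular, take $w^\circ\in(1,W)$ and $x^\circ=(z,w^\circ,\frac12,\frac12,\frac12)$. Every cut is at most $-\frac12\min\{w^\circ-1,1\}$ at $x^\circ$. Their supremum is convex and finite on $\Omega_0$, hence continuous at this interior point. Thus $x^\circ\in S\cap\operatorname{int}C_1\cap\operatorname{ri}C_2$. ∎

Theorems 2 and 3 together locate the critical exponent.

**Corollary.** *Let $K$ be compact, strictly convex and of dimension at least two, let $h_1$ be a strongly convex kernel on $K$, and let $h$ be as in (12). Take $\lambda_k=(k+1)^{-r}$. If $1/2<r\le1$, every bounded sequence (8) for a problem satisfying (6) obeys (3). If $0<r<1/2$, this is false.*

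**Remark:** The real positive semidefinite $2\times2$ matrices of trace one form a disk, on which the von Neumann entropy is strongly convex, so the Corollary applies. For this $K$, identify $\Omega$ with the block diagonal matrices $\operatorname{diag}(\xi,w,s,u,v)$. Then $h$ is the restriction of the von Neumann entropy of $6\times6$ matrices. The gradient step and the projections onto $C_1$ and $C_2\cap\Omega$ are unchanged. Hence the conclusions of Theorem 3 also hold for the von Neumann entropy on the full positive semidefinite cone of that size.

## 6. Concluding remarks and open questions

Condition (2) remains sufficient for bounded iterates on polyhedral domains. On the domains of Theorem 3, no prescribed sequence satisfying (2) works for all problems. In the setting of the Corollary, a Slater condition restores convergence for square-summable parameters.

We have not settled the exponent $r=1/2$, or whether Theorem 2 holds on the full positive semidefinite cone. We also do not know how many adjoined variables are necessary for a given $K$. Kernels that are infinite on the boundary, such as the Burg entropy, are outside the class studied here.
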